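\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\dg}{^\dagger}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\RP}{\mathcal{RP}}
\newcommand{\Gb}{G_{\ol{\rm y}v}}
\newcommand{\sm}[1]{\langle #1\rangle}

\begin{document}
\title{A Short Proof of the Parameterization of Output-Rectifying Retrofit Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of two theorems of Sasahara, Ishizaki, and Imura on retrofit control without interaction measurement.
They concern a stable, strictly proper subsystem whose transfer matrix from the interaction signal to the measurement is tall and left-invertible.
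A square block of this matrix is inverted to form a rectifier.
When the block is minimum phase, the output-rectifying retrofit controllers are exactly the cascades of the rectifier with a stabilizing controller for the rectified plant.
When the block has arbitrary zeros and a vector relative degree, it is sufficient to stabilize the state of a reduced model.
We obtain the rectifier from Cramer's rule, and the second theorem from one observation: impulse responses of the Youla parameter are free responses of the design loop.
No pivoting procedure, unimodular completion, or realization of an inverse system is needed.
\end{abstract}

\begin{IEEEkeywords}
Distributed design, retrofit control, Youla parameterization, zero dynamics.
\end{IEEEkeywords}

\section{Introduction}

This note concerns \emph{retrofit control}, in which a designer who knows only one subsystem of a stable network adds a local controller that must keep the network stable, whatever the other subsystems are.

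The approach was introduced in~\cite{Ishizaki2018}.
In~\cite{Ishizaki2021}, retrofit controllers were characterized by a linear constraint on the Youla parameter, and the subclass of output-rectifying retrofit controllers was parameterized for a measured interaction signal.
Sasahara, Ishizaki, and Imura~\cite{Sasahara2022} removed the need for this measurement by reconstructing the signal from a part of the output.
For a stable subsystem with a tall and left-invertible interaction channel, their main result has two parts.
The first is a necessary and sufficient parameterization when the inverted block is minimum phase~\cite[Theorem~1]{Sasahara2022}.
The second is a sufficient condition for arbitrary zeros, formulated for a block that has a vector relative degree~\cite[Theorem~2]{Sasahara2022}.

The proof in~\cite{Sasahara2022} runs through five lemmas.
It selects outputs by repeated pivoting, completes the rectifier to a unimodular matrix, and splits stability of the Youla parameter into two conditions.
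For the second theorem, it then realizes two systems that contain the inverse and compares their state matrices.
The earlier preprint~\cite{Sasahara2019} also works with an explicit realization of the inverse system.
We know of no other proof.

Our purpose is to prove both theorems, under the same hypotheses, by a shorter route.
The main step is to choose the interaction signal so that the outputs fed to the inverse system vanish.
The inverse system is then idle, and its internal dynamics never have to be examined.
The theorems, the rectifier, and the reduced model are due to~\cite{Sasahara2022}, but no lemma of that paper is assumed.
The tools are classical.
Choosing a minor of highest degree is the usual way to find a proper input/output partition~\cite[Sec.~3.3]{Polderman1998}.
Holding an output at zero is the idea behind zero dynamics~\cite{Isidori1995}, and separating the smooth part of a response from its impulses is standard in singular control~\cite{Hautus1983}.
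What is offered here is the proof that results from combining them.

Sec.~\ref{sec:review} fixes the setting, and Sec.~\ref{sec:main} contains the proofs.
Sec.~\ref{sec:ex} works out a second-order example, and Sec.~\ref{sec:conc} concludes.

{\it Notation:}
The symbols $\mathcal{R}$, $\RP$, and $\RH$ stand for the real rational matrices, the proper ones, and the proper ones without poles in ${\rm Re}\,s\geq0$.
Vertical stacking is written as ${\rm col}(\cdot)$.
For $P\in\RP$, the set $\mathcal{S}(P)$ consists of the $K\in\RP$ such that $(I-KP)^{-1}K$, $(I-KP)^{-1}$, $(I-PK)^{-1}$, and $(I-PK)^{-1}P$ lie in $\RH$.
If the first of these is $X$, the others are $I+XP$, $I+PX$, and $P+PXP$.
Hence, for $P\in\RH$ and $K\in\RP$,
\begin{equation}\label{eq:youla}
K\in\mathcal{S}(P)\iff (I-KP)^{-1}K\in\RH.
\end{equation}

\section{Brief Review of Retrofit Control}
\label{sec:review}

\subsection{Definition of Output-Rectifying Retrofit Controllers}

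The subsystem known to the designer is
\begin{equation}\label{eq:G}
G:\quad \dot{x}=Ax+Lv+Bu,\quad w={\it \Gamma}x,\quad y=Cx.
\end{equation}
It receives the interaction signal $v\in\mathbb{R}^m$ from an unknown environment and returns $w$ to it.
The measurement $y\in\mathbb{R}^p$ is fed back by $u=Ky$ with $K\in\RP$.
Put
\[
G_{yv}:=C(sI-A)^{-1}L,\quad G_{yu}:=C(sI-A)^{-1}B.
\]
Since $G_{yu}$ is strictly proper, the Youla parameter
\[
Q:=(I-KG_{yu})^{-1}K
\]
exists and is proper.

\begin{assump}\label{as:sta}
The transfer matrix of $G$ lies in $\RH$.
\end{assump}

\begin{defin}\label{def:out}
We call $K$ an \emph{output-rectifying retrofit controller} if $QG_{yv}=0$ and $Q\in\RH$.
\end{defin}

The motivation is the following result~\cite[Theorem~1]{Ishizaki2021}, which our proofs do not use.
Under Assumption~\ref{as:sta}, $K$ preserves internal stability for every environment that forms an internally stable loop with $G$ if and only if $Q\in\RH$ and $G_{wu}QG_{yv}=0$, where $G_{wu}$ is the transfer matrix from $u$ to $w$.

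\subsection{Objective of This Note}

The task is to describe the controllers of Definition~\ref{def:out} when $v$ is not measured.
As in~\cite{Sasahara2022}, we work under a rank condition.

\begin{assump}\label{as:inv}
Over $\mathcal{R}$, the matrix $G_{yv}$ has a left inverse but no right inverse; that is, ${\rm rank}\,G_{yv}=m<p$.
\end{assump}

Theorems~\ref{thm:min} and~\ref{thm:gen} below are the theorems with the same numbers in~\cite{Sasahara2022}.

\section{Proof of the Parameterization without Interaction Measurement}
\label{sec:main}

\subsection{Basic Idea: Output Zeroing}

Split the measurement by matrices $\Pi\in\mathbb{R}^{(p-m)\times p}$ and $\ol{\Pi}\in\mathbb{R}^{m\times p}$ with two properties.
\begin{description}
\item[\textbf{C1}:] The matrix ${\rm col}(\Pi,\ol{\Pi})$ has an inverse $[\Pi\dg\ \ol{\Pi}\dg]$, i.e., $\Pi\dg\Pi+\ol{\Pi}\dg\ol{\Pi}=I$.
\item[\textbf{C2}:] The block $\Gb:=\ol{\Pi}G_{yv}$ is invertible in $\mathcal{R}$, and $H:=\Pi G_{yv}\Gb^{-1}$ is proper.
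\end{description}
The \emph{rectifier} and the \emph{rectified plant} are
\[
R:=\Pi-H\ol{\Pi},\quad \hat{G}:=RG_{yu}.
\]
Thus $R$ is proper, $\hat{G}$ is strictly proper, and
\begin{equation}\label{eq:R}
RG_{yv}=0,\quad R\Pi\dg=I.
\end{equation}

By the first identity, a controller of the form $\hat{K}R$ does not react to $v$.
In analyzing it, we may therefore choose $v$ as we please.
We will choose it to make $\ol{\Pi}y=0$, in which case $Ry=\Pi y$ and the rectifier acts as a constant matrix.

\subsection{Characterization of Controller Structure}

\begin{lem}\label{lem:Pi}
Under Assumption~\ref{as:inv}, some pair $(\Pi,\ol{\Pi})$ satisfies \textbf{C1} and \textbf{C2}.
\end{lem}
\begin{proof}
Among the nonzero $m\times m$ minors of $G_{yv}$, take one of least relative degree.
Let $\ol{\Pi}$ select its rows and $\Pi$ the other rows.
Then \textbf{C1} holds and $\Gb$ is invertible.
By Cramer's rule for $H\Gb=\Pi G_{yv}$, each entry of $H$ is, up to sign, an $m\times m$ minor of $G_{yv}$ divided by the chosen minor $\det\Gb$.
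Hence it is proper.
\end{proof}

From now on, $(\Pi,\ol{\Pi})$ is any pair satisfying \textbf{C1} and \textbf{C2}.

\begin{lem}\label{lem:str}
A controller $K\in\RP$ satisfies $QG_{yv}=0$ if and only if $K=\hat{K}R$ for some $\hat{K}\in\RP$.
\end{lem}
\begin{proof}
The constraint is equivalent to $KG_{yv}=0$, so sufficiency follows from~\eqref{eq:R}.
Conversely, use \textbf{C1} to write $K=\hat{K}\Pi+\check{K}\ol{\Pi}$ with $\hat{K},\check{K}\in\RP$.
Then $0=KG_{yv}=(\hat{K}H+\check{K})\Gb$ forces $\check{K}=-\hat{K}H$.
\end{proof}

\subsection{Class of $\hat{K}$: Minimum-Phase Case}

\begin{theorem}\label{thm:min}
Suppose that Assumptions~\ref{as:sta} and~\ref{as:inv} hold and that $\Gb$ is minimum phase, i.e., $\det\Gb(s)\neq0$ for ${\rm Re}\,s\geq0$.
Then the output-rectifying retrofit controllers are exactly the controllers $K=\hat{K}R$ with $\hat{K}\in\mathcal{S}(\hat{G})$.
\end{theorem}
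\begin{proof}
By Lemma~\ref{lem:str}, we need only decide when $Q\in\RH$ for $K=\hat{K}R$.
With $\hat{Q}:=(I-\hat{K}\hat{G})^{-1}\hat{K}$, we have $Q=\hat{Q}R$ and, by~\eqref{eq:R}, $\hat{Q}=Q\Pi\dg$.
Since $\Gb^{-1}$ has no poles in ${\rm Re}\,s\geq0$, the proper matrices $R$ and $\hat{G}$ lie in $\RH$.
Hence $Q\in\RH$ if and only if $\hat{Q}\in\RH$, which by~\eqref{eq:youla} means $\hat{K}\in\mathcal{S}(\hat{G})$.
\end{proof}

\subsection{Class of $\hat{K}$: Non-Minimum-Phase Case}

We now allow $\Gb$ to have arbitrary zeros, so that $R$ may be unstable.
Consider the subsystem with the outputs $\ol{\Pi}y$ held at zero,
\begin{equation}\label{eq:zero}
\dot{x}=Ax+Lv+Bu,\quad 0=\ol{\Pi}Cx,\quad \hat{y}=\Pi Cx,
\end{equation}
in feedback with any realization of $\hat{K}$,
\begin{equation}\label{eq:K}
\dot{\kappa}=A_K\kappa+B_K\hat{y},\quad u=C_K\kappa+D_K\hat{y}.
\end{equation}
For a real rational vector $f$, proper or not, define
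\[
\sm{f}(t):=\sum_{\lambda\in\mathbb{C}}\mathop{\rm Res}_{s=\lambda}\,f(s)e^{st},
\]
which is the impulse response of $f$ for $t>0$.
This map is linear, sends constants to zero, and satisfies $\sm{sf}=\frac{d}{dt}\sm{f}$.
Each pole $\lambda$ contributes $e^{\lambda t}$ times a nonzero polynomial, so $\sm{f}(t)\to0$ as $t\to\infty$ only if $f$ has no poles in ${\rm Re}\,s\geq0$.

\begin{lem}\label{lem:free}
Let $K=\hat{K}R$ with $\hat{K}\in\RP$.
For every $d\in\mathbb{R}^p$, the function $\sm{Qd}$ is the $u$-component of a smooth solution of~\eqref{eq:zero} and~\eqref{eq:K}.
\end{lem}
\begin{proof}
Define the rational vectors
\[
\begin{array}{ll}
u:=Qd, & v:=-\Gb^{-1}\ol{\Pi}(G_{yu}u+d),\\[2pt]
x:=(sI-A)^{-1}(Lv+Bu), & y:=Cx+d.
\end{array}
\]
Then $y=G_{yv}v+G_{yu}u+d$, and the choice of $v$ gives $\ol{\Pi}y=0$.
Using in turn the definition of $Q$, $KG_{yv}=0$, and $\ol{\Pi}y=0$, we get
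\[
u=K(G_{yu}u+d)=Ky=\hat{K}\Pi y.
\]
With $\hat{y}:=\Pi y$ and $\kappa:=(sI-A_K)^{-1}B_K\hat{y}$, we thus have
\begin{gather*}
sx=Ax+Lv+Bu,\quad 0=\ol{\Pi}(Cx+d),\\
\hat{y}=\Pi(Cx+d),\\
s\kappa=A_K\kappa+B_K\hat{y},\quad u=C_K\kappa+D_K\hat{y}.
\end{gather*}
Applying $\sm{\cdot}$ deletes $d$ and turns $s$ into $d/dt$, which gives~\eqref{eq:zero} and~\eqref{eq:K}.
\end{proof}

To state the second theorem, we recall the reduced model of~\cite{Sasahara2022}.
Let $c_i$ be the $i$th row of $\ol{\Pi}C$.
The model is defined when $\Gb$ has a vector relative degree $(r_1,\ldots,r_m)$, which means that $c_iA^kL=0$ for $0\leq k\leq r_i-2$ and that ${\rm col}(c_iA^{r_i-1}L)_{i=1}^m$ is nonsingular.
Stacking over $1\leq i\leq m$ and $0\leq k<r_i$, put
\[
T:={\rm col}(c_iA^k),\quad
\mathcal{D}_uu:={\rm col}\Bigl(\sum_{j=0}^{k-1}c_iA^{k-1-j}Bu^{(j)}\Bigr).
\]
Let $\ol{T}$ be any matrix such that $\ol{T}L=0$ and ${\rm col}(T,\ol{T})$ has an inverse $[T\dg\ \ol{T}\dg]$.
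(Such a matrix exists~\cite{Mueller2009}; this serves only to define the model.)
The reduced model is\footnote{In~\cite[Lemma~4]{Sasahara2022}, the input operator of the first equation is printed as $B_{zu}+\mathcal{D}_u$, whose two terms need not have the same size. The computation given there yields $B_{zu}-A_{z\xi}\mathcal{D}_u$, as written here.}
\begin{equation}\label{eq:red}
\left\{
\begin{aligned}
\dot{\phi}&=A_{zz}\phi+(B_{zu}-A_{z\xi}\mathcal{D}_u)u\\
\hat{y}&=C_{{\rm y}z}\phi-C_{{\rm y}\xi}\mathcal{D}_uu,
\end{aligned}
\right.
\end{equation}
where $B_{zu}:=\ol{T}B$ and
\[
\begin{bmatrix}A_{z\xi}&A_{zz}\\ C_{{\rm y}\xi}&C_{{\rm y}z}\end{bmatrix}
:=\begin{bmatrix}\ol{T}A\\ \Pi C\end{bmatrix}[T\dg\ \ol{T}\dg].
\]
We say that $\hat{K}$ \emph{stabilizes}~\eqref{eq:red} if, for some realization~\eqref{eq:K}, all smooth solutions of~\eqref{eq:red} and~\eqref{eq:K} tend to zero.

\begin{theorem}\label{thm:gen}
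Suppose that Assumptions~\ref{as:sta} and~\ref{as:inv} hold and that $\Gb$ has a vector relative degree, so that~\eqref{eq:red} is defined.
If $\hat{K}\in\RP$ stabilizes~\eqref{eq:red}, then $K=\hat{K}R$ is an output-rectifying retrofit controller.
\end{theorem}
\begin{proof}
Along a smooth solution of~\eqref{eq:zero}, we have $c_ix=0$ and
\[
c_iA^{k+1}x=\tfrac{d}{dt}(c_iA^kx)-c_iA^kBu,\quad 0\leq k\leq r_i-2.
\]
Hence $Tx=-\mathcal{D}_uu$, i.e., $x=\ol{T}\dg\phi-T\dg\mathcal{D}_uu$ with $\phi:=\ol{T}x$.
Substituting this into $\dot{\phi}=\ol{T}Ax+\ol{T}Bu$ and $\hat{y}=\Pi Cx$ gives~\eqref{eq:red}.
Lemma~\ref{lem:free} and the hypothesis on $\hat{K}$ therefore show that $\sm{Qd}(t)\to0$ for every $d$, so the proper matrix $Q$ lies in $\RH$.
Finally, $QG_{yv}=0$ by Lemma~\ref{lem:str}.
\end{proof}

This completes the proofs.
The next remark only relates the hypothesis of Theorem~\ref{thm:gen} to ordinary state-space design.

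\begin{rem}\label{rem:ss}
The model~\eqref{eq:red} has transfer matrix $\hat{G}$.
Indeed, for rational $u$, the choice $v=-\Gb^{-1}\ol{\Pi}G_{yu}u$ solves~\eqref{eq:zero} with $s$ in place of $d/dt$ and gives $\hat{y}=RCx=\hat{G}u$; the substitution above applies unchanged.
To remove the derivatives of $u$, divide
\[
B_{zu}-A_{z\xi}\mathcal{D}_u(s)=(sI-A_{zz})P(s)+B_0
\]
with $P$ polynomial and $B_0$ constant.
In the state $\phi-P(d/dt)u$, the model becomes $(A_{zz},B_0,C_{{\rm y}z})$; the polynomial feedthrough vanishes because $\hat{G}$ is strictly proper.
Thus $\hat{K}$ stabilizes~\eqref{eq:red} whenever the loop of this realization with~\eqref{eq:K} has a Hurwitz state matrix, which is the property invoked in the proof of~\cite[Lemma~5]{Sasahara2022}.
If this realization is stabilizable and detectable, every $\hat{K}\in\mathcal{S}(\hat{G})$, realized minimally, has that property~\cite[Chap.~5]{Zhou1996}.
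\end{rem}

\subsection{Summary of the Simplification}

Compared with~\cite{Sasahara2022}, the argument changes in three places.
\begin{enumerate}
\item One extremal minor replaces the pivoting procedure of~\cite[Lemma~1]{Sasahara2022}, which is written out there for $m=2$ and $p=4$. All dimensions are covered at once.
\item One block equation replaces the construction and inversion of a unimodular matrix in~\cite[Lemma~2]{Sasahara2022}.
\item For arbitrary zeros, \cite[Lemmas~3--5]{Sasahara2022} split $Q$ into $\hat{Q}$ and $\hat{Q}H$, realize $H$, realize $\hat{G}$ through an error state, and argue that the unstable modes of $H$ disappear from $\hat{Q}H$. Lemma~\ref{lem:free} treats $Q$ as a whole. The matrix $H$ is never realized, and there is no cancellation to verify.
\end{enumerate}
The last step of Theorem~\ref{thm:min}, based on $Q=\hat{Q}R$, is the same as in~\cite{Sasahara2022}.

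Lemma~\ref{lem:free} uses neither a relative degree nor special coordinates.
It therefore also gives a test when~\eqref{eq:red} is undefined: under Assumptions~\ref{as:sta} and~\ref{as:inv}, $\hat{K}R$ is an output-rectifying retrofit controller whenever $u(t)\to0$ along all smooth solutions of~\eqref{eq:zero} and~\eqref{eq:K}.

\section{Illustrative Example}
\label{sec:ex}

Let $b$ be a real parameter, and take
\[
A=\begin{bmatrix}1&1\\-4&-3\end{bmatrix},\quad
L=\begin{bmatrix}0\\1\end{bmatrix},\quad
B=\begin{bmatrix}b\\1\end{bmatrix},\quad C=I.
\]
Then $\det(sI-A)=(s+1)^2$ and $G_{yv}={\rm col}(1,s-1)/(s+1)^2$.
The second row has the smaller relative degree, so Lemma~\ref{lem:Pi} gives $\ol{\Pi}=[0\ \,1]$ and $\Pi=[1\ \,0]$.
The block $\Gb$ has a zero at $s=1$, and
\[
R=\Bigl[\,1\quad -\frac{1}{s-1}\Bigr],\quad \hat{G}=\frac{b}{s-1}.
\]
Setting $x_2=0$ and $\phi=x_1$ gives the reduced model $\dot{\phi}=\phi+bu$, $\hat{y}=\phi$.
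Under a nonzero constant gain $\hat{K}=-k$, its free responses are the multiples of $e^{(1-kb)t}$.
Direct computation gives
\[
Q=\frac{-k}{s-1+kb}\,[\,s-1\quad -1\,],
\]
whose impulse responses have the same form, as Lemma~\ref{lem:free} predicts.
For $kb>1$, we obtain an output-rectifying retrofit controller although $R$ is unstable.

The case $b=0$ shows why Theorem~\ref{thm:gen} must refer to the state of~\eqref{eq:red}.
Here $\hat{G}=0$, so $-k\in\mathcal{S}(\hat{G})$, and yet $Q$ has a pole at $s=1$.
Hence the condition $\hat{K}\in\mathcal{S}(\hat{G})$, which appears in~\cite[Algorithm~1]{Sasahara2022}, can be insufficient when the reduced model has a hidden unstable mode.
The same case confirms that the condition of Theorem~\ref{thm:gen} is not necessary.
No controller stabilizes $\dot{\phi}=\phi$, but $\hat{K}=(s-1)/(s+1)$ gives $Q=[\,s-1\ \ {-1}\,]/(s+1)\in\RH$.

\section{Conclusion}
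\label{sec:conc}

We have reproved, under their original hypotheses, the parameterization of~\cite{Sasahara2022} for a minimum-phase inverted block and its sufficient condition for arbitrary zeros.
The controller structure follows from Cramer's rule and one block equation.
The stability claim for arbitrary zeros follows by holding the inverted outputs at zero, which identifies the impulse responses of the Youla parameter with free responses of the design loop.

\end{document}
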